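# The loss of D-efficiency in gamma models having an unknown link function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal designs for gamma models are usually derived for a known link function. Here the link is left unspecified, so that the estimable parameters are the $d$ ratios of the regression coefficients. On a compact convex region we compare the best design for this situation with the best design for the known link. For a first order predictor and a true link of power, Box-Cox or logarithmic type, the D-efficiency is at least $\exp(-4.4/\sqrt d)$ for every region and every parameter point. A loss of order $d^{-1/2}$ occurs on a hypercube. Over all first order models whose intensity varies by a factor of at most $K$, the worst loss is asymptotic to $\sqrt{8\log K/d}$ when $K\to\infty$ and $\log K=o(d)$. For polynomial predictors of fixed degree $q$ the loss is $O(d^{-1/(1+\lceil q/2\rceil)}\log d)$, provided that the variation of the log-intensity is bounded and an identifiability constant grows at most polynomially. This exponent is sharp. For first order models with a smooth link, a three-stage experiment attains the efficiency asymptotically without knowledge of the link or the parameter.

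## 1. Introduction

The gamma model describes positive responses whose standard deviation is proportional to their mean, such as durations, concentrations and costs. The reciprocal link, other power links, the log link and the Box-Cox family are all in use (see McCullagh and Nelder, 1989; Atkinson and Woods, 2015). The subject matter rarely tells which of them is correct.

Locally optimal designs for gamma models were obtained by Ford et al. (1992), Burridge and Sebastiani (1994) and Gaffke et al. (2019). Idais and Schwabe (2019) treated predictors without intercept. They stressed the uncertainty about the link and proposed the Box-Cox family for further study. In all these results the link is known. Many of the designs are saturated and cease to identify the parameters once the link has to be estimated as well.

Link uncertainty has been addressed by compromise designs over a set of candidate models (Woods et al., 2006) and by low-discrepancy pilot designs (Li and Deng, 2021). If the link is completely unknown one has a single-index model, whose information bound is due to Newey and Stoker (1993); see also Carroll et al. (1997). Li and Duan (1989) showed that a wrong link still gives a consistent estimate of the direction of the coefficient vector when the covariates are elliptically distributed. Hall and Li (1993) showed that the linearity condition behind this result holds approximately for most directions in high dimension. Optimal designs, however, are far from elliptical, and they depend on the direction. We know of no published result on the order of the D-efficiency that must be lost.

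In the present paper we show that the loss vanishes as the number $d$ of estimable ratios grows, and we determine how fast. The region is compact and convex throughout.

For first order predictors the loss is at most $4.4/\sqrt d$ under all the links named above, uniformly in the region and the parameter. The same bound holds in logistic and log-linear Poisson regression. Its order is attained in the model of Idais and Schwabe. For general links the bound grows only logarithmically with the range of the intensity, and its leading constant is sharp. For polynomial predictors of degree $q$, under conditions on the intensity and on identifiability, the exponent $1/2$ becomes $1/(1+\lceil q/2\rceil)$.

Section 2 introduces the information matrices. Section 3 treats first order models, and Section 4 treats models with interaction and general polynomial predictors. Section 5 shows how the efficiency is attained in first order models when the link and the parameter are also unknown at the planning stage. Section 6 concludes.

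## 2. Model, information and designs

Let the responses be independent and gamma-distributed with a common shape $\kappa$, so that the variance is $v(\mu)=\mu^2/\kappa$. The experimental region $\mathcal X\subset\mathbb R^\nu$ is compact and convex and has interior points. The mean at $x$ is
$$\mu(x)=G(\eta),\qquad \eta=\beta_0+f(x)^{\mathsf T}\beta ,$$
where $G$ is the inverse link and $f=(f_1,\dots,f_{d+1})^{\mathsf T}$, $d\ge1$. The functions $1,f_1,\dots,f_{d+1}$ are continuous and linearly independent. We assume $\beta\ne0$ and number the coefficients so that $\beta_1\neq0$.

An unknown $G$ absorbs $\beta_0$ and the scale of $\beta$. The parameter of interest is therefore $\theta=(\beta_2,\dots,\beta_{d+1})^{\mathsf T}/\beta_1$. Write
$$z=(f_2,\dots,f_{d+1})^{\mathsf T},\qquad t=f_1+\theta^{\mathsf T}z,\qquad g(t)=G(\beta_0+\beta_1t).$$
We call $t(x)$ the *level* of $x$ and put $T=t(\mathcal X)=[t_-,t_+]$. The intensity $u=g'^2/v(g)$ is assumed continuous and positive on $T$, and we set $h=u^{-1/2}$. Every such $u$ belongs to a gamma model, namely the one with $\log g=\int\sqrt{u/\kappa}$.

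A design $\xi$ assigns weights $\omega_i>0$ with sum one to finitely many points $x_i\in\mathcal X$. Let $t_i=t(x_i)$ and $z_i=z(x_i)$. For a function $c:T\to\mathbb R^d$ consider
$$\sum_i\omega_i\,u(t_i)\,\bigl(z_i-c(t_i)\bigr)\bigl(z_i-c(t_i)\bigr)^{\mathsf T}.\tag{2.1}$$
The information matrix for $\theta$ is the minimum of (2.1) in the Loewner order, which is attained by weighted least squares. The class of functions $c$ depends on what is known.

| Situation | Functions $c$ | Information |
|---|---|---|
| link known, no intercept | linear | $J_0(\xi)$ |
| link known, intercept unknown | affine | $J_1(\xi)$ |
| link unknown | all | $J_\infty(\xi)$ |

The first two matrices are Schur complements of the Fisher information. The third is the efficient information of the single-index model (Newey and Stoker, 1993). We have $J_\infty\le J_1\le J_0$. A smooth parametric family of links containing $G$, such as the Box-Cox family with unknown exponent, gives information at least $J_\infty$.

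The quantity studied in this paper is
$$\mathrm{Eff}=\left(\frac{\sup_\zeta\det J_\infty(\zeta)}{\sup_\xi\det J_1(\xi)}\right)^{1/d},\tag{2.2}$$
and $1-\mathrm{Eff}$ is called the *loss*. Both suprema are local, that is, they are taken at the true $g$ and $\theta$.

**Remark 1.** The matrix $J_\infty$ is the weighted sum, over the levels of the design, of the covariance matrices of $z/h$ within each level. We use three consequences.

(a) Dividing a level into separately centred groups can only decrease this sum. In particular $J_\infty$ is concave in the design.

(b) If on each level set the vectors $z/h$ lie in a ball of radius $R$, then $\operatorname{tr}J_\infty\le R^2$. The same argument applies to any linear image of $z$.

(c) Eff does not change when $h$ or $t$ is rescaled, or when $z$ is replaced by $Bz+\ell(t)$ with $B$ nonsingular and $\ell$ affine.

**Remark 2.** For a power link without intercept, $u(t)t^2$ is constant. The determinant of the full information matrix is then a constant multiple of $\det J_0$, so the D-optimal designs of Idais and Schwabe (2019) maximize $\det J_0$.

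A design with $d+1$ support points has singular $J_\infty$ unless all points share one level. On the unbounded orthant this can be arranged at no cost, by taking $a_i=1/\beta_i$ in their Corollary 3.1. On a bounded region, moving points to common levels generally costs information.

We write $|\cdot|$ for the Euclidean norm and $e_i$ for the unit vectors. Two classical results are used repeatedly.

- *The equivalence theorem* (Kiefer and Wolfowitz, 1960). If $M$ maximizes the determinant among the moment matrices of designs on a compact set spanning $\mathbb R^k$, then $w^{\mathsf T}M^{-1}w\le k$ on that set.
- *Poincaré's separation theorem* (see Horn and Johnson, 2013). If $N$ is positive definite and $B$ has $d$ columns, then $\det(B^{\mathsf T}NB)$ is at least $\det(B^{\mathsf T}B)$ times the product of the $d$ smallest eigenvalues of $N$.

## 3. First order gamma model

In this section $f(x)=x$ and $d=\nu-1$, except in Lemma 3.1, which holds for every $f$.

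**Theorem 3.1.** *Let $K\ge1$ be such that $h_0\le h\le\sqrt K\,h_0$ on $T$ for some convex function $h_0$. Then for every design $\xi$ there is a design $\zeta$ with*
$$\det J_\infty(\zeta)^{1/d}\ \ge\ \exp\left(-\sqrt{\frac{8\log(4eK)}{d}}\right)\det J_1(\xi)^{1/d}.\tag{3.1}$$
*If $t$ attains its minimum and its maximum at two points of a line through the origin, then $J_1$ may be replaced by $J_0$.*

A constant $h_0$ shows that $K=\max u/\min u$ is always admissible.

*Proof.* We arrange the support points in two chains and let each point reappear, with decreasing weights, on the later levels of its chain.

*Step 1: the slices.* Choose $x_\pm\in\mathcal X$ with $t(x_\pm)=t_\pm$. Let $\ell$ be the affine function with $\ell(t_\pm)=z(x_\pm)$, and replace $z$ by $z-\ell(t)$. In the affine coordinates $(t,z)$ the region now contains $T\times\{0\}$.

Put $y_i=z_i/h(t_i)$, and let $Y$ be the matrix with rows $\sqrt{\omega_i}\,y_i^{\mathsf T}$. By (2.1), $J_1(\xi)\le Y^{\mathsf T}Y$. Under the additional assumption $\ell$ can be taken linear, and then $J_0(\xi)\le Y^{\mathsf T}Y$. It suffices to prove (3.1) with $Y^{\mathsf T}Y$ in place of $J_1(\xi)$.

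The sets $S(t)=\{z/h(t):(t,z)\in\mathcal X\}$ are convex and contain $0$. Let $\phi_+$ and $\phi_-$ be the multiples of $(t_+-t)/h(t)$ and $(t-t_-)/h(t)$ that have maximum one. Moving a point along the segment towards $(t_+,0)$ shows that
$$\frac{\phi_+(t')}{\phi_+(t)}\,S(t)\subset S(t')\qquad(t\le t'<t_+).\tag{3.2}$$
The same holds with $\phi_-$ for $t\ge t'>t_-$.

*Step 2: the chains.* Put $\Phi_+(t)=\max_{s\ge t}\phi_+(s)$ and $\Phi_-(t)=\max_{s\le t}\phi_-(s)$. We claim that
$$\Phi_++\Phi_-\ge K^{-1/2}\quad\text{on }T.$$
Let $\tau_\pm$ maximize $\phi_\pm$. If $t\le\tau_+$ or $t\ge\tau_-$, one of the two terms equals one. Otherwise $\tau_+<t<\tau_-$. The function $h(\phi_++\phi_-)$ is affine, and it is at least $h\ge h_0$ at $\tau_+$ and at $\tau_-$. By convexity of $h_0$, its value at $t$ is at least $h_0(t)\ge K^{-1/2}h(t)$. This proves the claim.

Put $x_i$ into the first chain if $\Phi_+(t_i)\ge(4K)^{-1/2}$, and into the second chain otherwise. In the second chain $\Phi_-(t_i)\ge(4K)^{-1/2}$. We describe the first chain; the second is its mirror image.

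Replace each $t_i$ by a maximizer of $\phi_+$ on $[t_i,t_+]$, and keep $y_i$. The factor in (3.2) is at least one for this move, so we still have $y_i\in S(t_i)$. At the new levels $\phi_+$ equals the nonincreasing function $\Phi_+$. Number the points of the chain so that $t_1\le\dots\le t_k$, and put $\rho_j=\phi_+(t_j)/\phi_+(t_{j-1})$ for $2\le j\le k$. Then $0<\rho_j\le1$ and
$$\rho_jS(t_{j-1})\subset S(t_j),\qquad \sum_{j=2}^k(1-\rho_j^2)\le-2\sum_{j=2}^k\log\rho_j\le\log(4K).\tag{3.3}$$
Set $\rho_1=\rho_{k+1}=0$.

*Step 3: the design.* Fix $\alpha>0$ and put $s_j=\alpha/(\alpha+\omega_j)$. Define random vectors by $Z_0=0$ and
$$Z_j=\begin{cases}\rho_jZ_{j-1}&\text{with probability }s_j,\\ y_j&\text{with probability }1-s_j,\end{cases}$$
with independent choices. By (3.3), $Z_j$ takes finitely many values, all in $S(t_j)$. Give the distribution of the point $(t_j,h(t_j)Z_j)$ the mass
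$$W_j=\omega_j+\alpha(1-\rho_{j+1}^2).$$
Do this in both chains and divide by the total mass $W$. The result is the design $\zeta$. By (3.3),
$$W\le1+2\alpha\log(4eK).\tag{3.4}$$

*Step 4: its information.* Let $\Sigma_j$ be the covariance matrix and $Q_j$ the second moment matrix of $Z_j$. With $r_j=y_j-\rho_j\mathrm EZ_{j-1}$,
$$(\alpha+\omega_j)\Sigma_j=\alpha\rho_j^2\Sigma_{j-1}+\omega_js_j\,r_jr_j^{\mathsf T},\qquad(\alpha+\omega_j)Q_j=\alpha\rho_j^2Q_{j-1}+\omega_j\,y_jy_j^{\mathsf T}.$$
The first identity is a discounted form of the updating formula for recursive residuals (Brown et al., 1975). Summing over $j$ gives
$$\sum_jW_j\Sigma_j=\sum_j\omega_js_j\,r_jr_j^{\mathsf T},\qquad\sum_jW_jQ_j=\sum_j\omega_j\,y_jy_j^{\mathsf T}.\tag{3.5}$$

Each $r_j$ equals $y_j$ minus a linear combination of the earlier $y_i$, with coefficients that depend only on the $s_i$ and $\rho_i$. Hence the first sum in (3.5), taken over both chains, has the form $Y^{\mathsf T}NY$, where $N$ is positive definite and
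$$\det N=\prod_js_j\ge\prod_je^{-\omega_j/\alpha}=e^{-1/\alpha}.$$
The identities (3.5) remain true when the $y_j$ are replaced by arbitrary real numbers. A variance never exceeds the second moment, so $N\le I$. The product of the $d$ smallest eigenvalues of $N$ is therefore at least $\det N$.

We may assume that $Y$ has rank $d$. Remark 1(a) gives $J_\infty(\zeta)\ge Y^{\mathsf T}NY/W$. The separation theorem and (3.4) now yield
$$\det J_\infty(\zeta)^{1/d}\ge\exp\Bigl(-2\alpha\log(4eK)-\frac1{\alpha d}\Bigr)\det(Y^{\mathsf T}Y)^{1/d}.$$
The choice $\alpha=(2d\log(4eK))^{-1/2}$ gives (3.1). ∎

Under the power link $\eta=\mu^\lambda$, the Box-Cox link $\eta=(\mu^\lambda-1)/\lambda$ and the log link, $h$ is proportional to $\eta$, $1+\lambda\eta$ and $1$, respectively. Hence $K=1$ is admissible. Since $\sqrt{8\log(4e)}<4.4$, we obtain the following.

**Corollary 3.1.** *Let the true link be a power, Box-Cox or log link. Then*
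$$\mathrm{Eff}\ge\exp\bigl(-4.4/\sqrt{\nu-1}\bigr)$$
*for every region and every admissible parameter point. For the model without intercept on $[a,b]^\nu$, $0<a<b$, with nonnegative coefficients, the bound also holds with $J_0$ in place of $J_1$ in (2.2).*

**Remark 3.** Only the intensity enters the proof, so Theorem 3.1 holds for every generalized linear model. In logistic regression $h$ is proportional to $\cosh(\eta/2)$, and in log-linear Poisson regression to $e^{-\eta/2}$. Both functions are convex, so these models obey the same bound as in Corollary 3.1.

Next we show that the constant $8$ in (3.1) cannot be lowered. Let $E(\nu,K)$ be the infimum of Eff over all regions in $\mathbb R^\nu$, all parameter points and all links with $\max u/\min u\le K$.

**Theorem 3.2.** *For $\nu\ge3$ and $K\ge1$,*
$$\exp\left(-\sqrt{\frac{8\log(4eK)}{d}}\right)\ \le\ E(\nu,K)\ \le\ \frac{\bigl(e(\nu+1)\bigr)^{2/d}}{\bigl(1+\sqrt{1-K^{-2/\nu}}\bigr)^{2}}.$$
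*Consequently, if $K\to\infty$ and $\log K=o(\nu)$, then*
$$1-E(\nu,K)\sim\sqrt{8\log K/\nu}.$$

*Proof.* The lower bound is Theorem 3.1. The asymptotic formula follows by taking logarithms of the two bounds. For the upper bound we construct a simplex and take $\theta=0$, so that $x=(t,z)$.

Write $\mathbb R^d=\mathbb R^k\oplus\mathbb R^{k'}$ with $1\le k,k'\le\nu/2$. In the first summand put $R_0=1$, $c_0=v_0=0$ and, for $1\le j\le k$,
$$R_j=K^{j/(2k)},\qquad c_j=\sum_{i\le j}\sqrt{R_i^2-R_{i-1}^2}\;e_i,\qquad v_j=c_j+R_je_j .$$
By orthogonality,
$$|v_i-c_j|\le R_j\qquad(0\le i\le j\le k).\tag{3.6}$$
For small $\varepsilon>0$ let $t_0=0$ and $t_j=\varepsilon^{k+1-j}$. Define $R_j'$, $c_j'$, $v_j'$ and $t_j'$ in the same way in the second summand. Let $\mathcal X$ be the convex hull of the $d+2$ points $(t_j,v_j)$ and $(1-t'_j,v'_j)$.

On $[0,1/2]$ choose $h$ continuous and nondecreasing, with $h(0)=1$, with $h=R_j$ on $[\sqrt\varepsilon\,t_j,t_j]$, and with $h=\sqrt K$ on $[t_k,1/2]$. Define $h(1-t)$ likewise from the primed quantities. Then $1/K\le u\le1$.

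We show that each slice of $\mathcal X$ lies in a ball of radius $h(t)+O(\sqrt\varepsilon)$ as $\varepsilon\to0$, with $\nu$ and $K$ fixed.

Suppose first that $t<\sqrt\varepsilon\,t_k$, and let $j\ge0$ be the smallest index with $t<\sqrt\varepsilon\,t_{j+1}$. Then $h(t)\ge R_j$. In a convex combination of level $t$, the vertices of level at least $t_{j+1}$ have total weight below $\sqrt\varepsilon$. So (3.6) gives $|z-c_j|\le h(t)+O(\sqrt\varepsilon)$. The levels near $1$ are treated in the same way.

At all remaining levels $h=\sqrt K$, and the primed vertices have total weight $t+O(\varepsilon)$. Here (3.6) gives $|z-(1-t)c_k-tc'_{k'}|\le\sqrt K+O(\varepsilon)$.

By Remark 1(b) and the inequality between the arithmetic and geometric means, every design satisfies
$$\det J_\infty\le d^{-d}\bigl(1+O(\sqrt\varepsilon)\bigr).$$

Now let $\xi$ be uniform on the vertices. The square matrix with rows $(1,t,z^{\mathsf T})/h(t)$ is triangular when the two vertices with $z=0$ are listed first. Its first two diagonal entries equal one, and the others are
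$$1+\sqrt{1-R_{j-1}^2/R_j^2}\ \ge\ 1+\sqrt{1-K^{-2/\nu}}$$
and their primed counterparts. The information block of $(1,t)$ has determinant at most one, since $u\le1$ and $0\le t\le1$. Hence
$$\det J_1(\xi)\ge(d+2)^{-d-2}\bigl(1+\sqrt{1-K^{-2/\nu}}\bigr)^{2d}.$$
Take the ratio, use $(1+2/d)^d\le e^2$ and let $\varepsilon\to0$. ∎

This example uses a special link. To show that a loss of order $\nu^{-1/2}$ also occurs under the power links we need a lemma, which will serve again in Section 4. It covers situations in which every highly informative point is close to one of $d+1$ points with evenly spread levels.

**Lemma 3.1.** *Let $n=d+1$, $m\ge1$ and $C_0\ge1$. Let $w=(Bz+\ell(t))/h(t)$, where $B$ is an $n\times d$ matrix and $\ell$ is affine, and assume $\epsilon(x)=1-|w(x)|^2\ge0$ on $\mathcal X$. Suppose there is a function $s:T\to\mathbb R$ such that every $x$ has an index $i\in\{1,\dots,n\}$ with*
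$$\|w(x)-e_i\|_1\le C_0\,\epsilon(x),\qquad|s(t(x))-i/n|\le C_0\,\epsilon(x)^m.$$
*Then every design satisfies*
$$\det(B^{\mathsf T}B)\det J_\infty\le2d^{-d}\exp\Bigl(-\frac{n^{m/(m+1)}}{12C_0^2}\Bigr).$$

*Proof.* Put $\delta=n^{-m/(m+1)}$, and let $\psi_s\in L^2(\mathbb R)$ be $\delta^{-1/2}$ times the indicator of $[s,s+\delta]$. These are unit vectors, and
$$\|\psi_s-\psi_{s'}\|^2=2\min(1,|s-s'|/\delta)\le2(|s-s'|/\delta)^{1/m}.$$
Define $\Psi w=\sum_jw_j\psi_{j/n}$. The assumptions give
$$\|\Psi w-\psi_{s(t)}\|^2\le2C_0^2\epsilon^2+4C_0\delta^{-1/m}\epsilon\le\epsilon/\alpha,\qquad\text{where }\alpha=\frac{\delta^{1/m}}{6C_0^2}.$$
On the level set $t$, the vectors $(w,\sqrt\alpha\,\Psi w)$ therefore lie in the unit ball around $(0,\sqrt\alpha\,\psi_{s(t)})$. With $A=I+\alpha\Psi^*\Psi$, Remark 1(b) gives $\operatorname{tr}(B^{\mathsf T}AB\,J_\infty)\le1$. Hence
$$\det(B^{\mathsf T}AB)\det J_\infty\le d^{-d}.$$

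The Gram matrix $\Psi^*\Psi$ has unit diagonal, nonnegative entries and row sums at most $2n\delta+1\le3n\delta\le1/\alpha$. Thus the eigenvalues of $A$ lie in $[1,2]$, and
$$\log\det A\ge\tfrac12\operatorname{tr}(A-I)=\frac{\alpha n}2=\frac{n^{m/(m+1)}}{12C_0^2}.$$
By the separation theorem $\det(B^{\mathsf T}AB)\ge\frac12\det A\,\det(B^{\mathsf T}B)$, which completes the proof. ∎

**Theorem 3.3.** *There is a constant $c>0$ such that, for all large $\nu$, the gamma model with power link and without intercept has $\mathrm{Eff}\le1-c/\sqrt\nu$ on some hypercube $[a,b]^\nu$, $0<a<b$, at some parameter point with positive coefficients. The same holds with $J_0$ in place of $J_1$.*

*Proof.* Define $\beta_i\in[1,2]$ by $1/(1+\beta_i)=1/2-i/(6\nu)$. Let $a=1/\sum_i\beta_i$ and $b=a+1$. In the coordinates $\tilde x_i=x_i-a\in[0,1]$ we have $\eta=1+\sum_i\beta_i\tilde x_i$, and we may take $h=\eta$. Put
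$$w_i=(1+\beta_i)\tilde x_i/\eta,\qquad s=3-6/\eta .$$
Then $w$ has the form required in Lemma 3.1 with $n=\nu$.

At $\tilde x=e_i$ we have $w=e_i$ and $s=i/\nu$. At every other vertex $|w|^2\le24/25$, as the following cases show.

- At the origin, $w=0$.
- At $e_i+e_j$, $\;1-|w|^2=(2\beta_i\beta_j-1)/(1+\beta_i+\beta_j)^2\ge1/25$.
- At a vertex with $k\ge3$ ones, $\;|w|^2\le\|w\|_\infty\|w\|_1\le\frac3{k+2}\cdot\frac{2k}{k+1}\le\frac9{10}$.

At all vertices $\|w\|_1\le2$ and $|s|\le3$.

As in the scaling argument of Idais and Schwabe (2019), the value of $(w,s)$ at any point is a convex combination of its values at the vertices. Indeed, if $\tilde x=\sum_v\pi_vv$, the weights are $\lambda_v=\pi_v\eta(v)/\eta(\tilde x)$.

Let $\lambda=\lambda_{e_i}$ be the largest weight of a unit vector. Group the unit vectors together and use the convexity of $|\cdot|^2$. This gives $|w|^2\le\lambda+\frac{24}{25}(1-\lambda)$, that is, $1-\lambda\le25\epsilon$. Moreover $\|w-e_i\|_1\le3(1-\lambda)$ and $|s-i/\nu|\le4(1-\lambda)$. So Lemma 3.1 applies with $m=1$ and $C_0=100$.

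Let $\xi$ be uniform on $\tilde x=0,e_1,\dots,e_\nu$, indexed by $0,\dots,\nu$. Let $P$ be the orthogonal projection of $\mathbb R^{\nu+1}$ onto the complement of the two vectors formed by the values of $1$ and $1/\eta$. Then $(\nu+1)BJ_1(\xi)B^{\mathsf T}$ equals $P$ with row and column $0$ removed. Its nonzero eigenvalues are $1$, with multiplicity $\nu-2$, and $1-P_{00}\ge1/(\nu+1)$. Hence
$$\det(B^{\mathsf T}B)\det J_1(\xi)\ge(\nu+1)^{-\nu}.$$

Together with the lemma this yields $\mathrm{Eff}^{\,d}\le C\nu\exp(-c'\sqrt\nu)$ with absolute constants $C,c'>0$, which proves the first claim. The second follows from $J_0\ge J_1$. ∎

## 4. Gamma models with interaction

Now let $f_1,\dots,f_{d+1}$ be polynomials of total degree at most $q$. The image $f(\mathcal X)$ need not be convex, so (3.2) is no longer available. Identifiability may fail as well. For example, in a full quadratic model whose true predictor is linear, a term $t^2$ cannot be distinguished from a change of the link.

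Let $H$ be the smallest number not less than one such that
$$\min_{\ell\text{ affine}}\ \max_{x}|\varphi(x)-\ell(t(x))|\ \le\ H\max_{t(x)=t(x')}|\varphi(x)-\varphi(x')|\tag{4.1}$$
for all $\varphi$ in the span of $1,f_1,\dots,f_{d+1}$. It is finite exactly when the only such $\varphi$ that are constant on all level sets are the affine functions of $t$. Otherwise $\mathrm{Eff}=0$.

**Theorem 4.1.** *Let $d\ge2$ and $m=\lceil q/2\rceil$. Assume that $H<\infty$ and that $\log u$ has total variation at most $V$ on $T$. Then*
$$1-\mathrm{Eff}\le C\,d^{-1/(m+1)}\log(Hd),$$
*where $C$ depends only on $q$ and $V$.*

*Proof.* The positive constants $c$ and $C$ below depend only on $q$ and $V$. We may assume that $d$ is large, that $T$ has length one and that $1\le h\le e^{V/2}$.

Let $\xi$ be D-optimal for the $d+2$ regression functions $(1,t,z^{\mathsf T})/h$. By Remark 1(c) we may assume that, under $\xi$, the components of $y=z/h$ are orthonormal and orthogonal to $1/h$ and $t/h$. The equivalence theorem gives $|y|^2\le d+2$ on $\mathcal X$. So every design has $\operatorname{tr}J_1\le d+2$, and hence
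$$\det J_1\le e^2.\tag{4.2}$$

*Step 1: a design that identifies all directions.* Let $a$ be a unit vector. For every affine $\ell$, the mean square of $(a^{\mathsf T}z-\ell(t))/h$ under $\xi$ is at least one. Thus the left side of (4.1) is at least one for $\varphi=a^{\mathsf T}z$. The compact set
$$\mathcal D=\{(y(x)-y(x'))/2:\ t(x)=t(x')\}$$
therefore contains a vector $w$ with $|a^{\mathsf T}w|\ge c/H$.

Let $M$ be the moment matrix of a D-optimal design on $\mathcal D$. The equivalence theorem and the Cauchy-Schwarz inequality give $(a^{\mathsf T}w)^2\le d\,a^{\mathsf T}Ma$. Replace each support point by its pair $x,x'$ with equal weights. By Remark 1(a), the resulting design $\zeta_0$ satisfies
$$J_\infty(\zeta_0)\ge M\ge cH^{-2}d^{-1}I.\tag{4.3}$$

*Step 2: a small set of levels.* Put $\varepsilon=d^{-1/(m+1)}\log d$, which is at most $1/2$ for large $d$. Let $U(x)=(1-\varepsilon)x+\varepsilon\mathcal X$. The set $t(U(x))$ is a closed interval containing $t(x)$. Denote its length by $\Delta(x)$.

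For $x,x'\in\mathcal X$ consider the polynomial $P(\lambda)=t(x+\lambda(x'-x))$. It varies by at most $\Delta(x)$ on $[0,\varepsilon]$ and by at most $\Delta(x')$ on $[1-\varepsilon,1]$. Markov's inequality for polynomials gives
$$|P^{(j)}(0)|\le C\varepsilon^{-j}\Delta(x),\qquad|P^{(j)}(1)|\le C\varepsilon^{-j}\Delta(x')\qquad(1\le j\le q).$$
Taking $x'$ with $|t(x')-t(x)|\ge1/2$ and expanding at $0$, we obtain $\Delta(x)\ge c\varepsilon^q$.

The derivative $P'$ has degree at most $2m-1$. By Hermite interpolation it is determined linearly by $P^{(j)}(0)$ and $P^{(j)}(1)$, $1\le j\le m$. Hence, for all $x$ and $x'$,
$$|t(x)-t(x')|\le C\varepsilon^{-m}\bigl(\Delta(x)+\Delta(x')\bigr).\tag{4.4}$$

Divide $\mathcal X$ into at most $C\log d$ dyadic classes $\{x:\delta\le\Delta(x)<2\delta\}$. By (4.4), the intervals $t(U(x))$ of one class lie in a common interval of length $C\varepsilon^{-m}\delta$. A grid of mesh $\delta$ with $C\varepsilon^{-m}$ points therefore meets all of them.

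Take the union of these grids. Add the endpoints of $T$ and at most $C/\varepsilon$ further points, so that $\log u$ varies by at most $\varepsilon$ between neighbouring points. The number $L$ of grid points satisfies
$$L\le C\varepsilon^{-m}\log d\le Cd^{m/(m+1)}.$$

*Step 3: moving the support.* For each support point $x_i$ of $\xi$, the interval $t(U(x_i))$ contains a grid point. It therefore contains one that is equal or adjacent to $t(x_i)$. Choose $x_i'\in U(x_i)$ on that level, and let $\xi'$ give it the weight $\omega_i$.

Since $|z|\le C\sqrt d$ on $\mathcal X$, Markov's inequality applied to each $a^{\mathsf T}z$ gives $|z(x_i')-z(x_i)|\le C\varepsilon\sqrt d$. The value of $\log h$ changes by at most $\varepsilon$. Hence $|y(x_i')-y(x_i)|\le C\varepsilon\sqrt d$.

Let $Y$ and $Y'$ have the rows $\sqrt{\omega_i}\,y(x_i)^{\mathsf T}$ and $\sqrt{\omega_i}\,y(x_i')^{\mathsf T}$. Then $Y^{\mathsf T}Y=I$. By Mirsky's inequality (see Horn and Johnson, 2013), the singular values $\sigma_1\ge\dots\ge\sigma_d$ of $Y'$ satisfy
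$$\sum_j(\sigma_j-1)^2\le\|Y'-Y\|_F^2\le C\varepsilon^2d .$$
So at most $C\varepsilon^2d$ of them are below $1/2$. For the others,
$$\sum\log\min(1,\sigma_j^2)\ge-4\sum|\sigma_j-1|\ge-C\varepsilon d .$$

The matrix $J_\infty(\xi')$ differs from $Y'^{\mathsf T}Y'$ by a matrix of rank at most $L$, with one term for each level. Its $j$th largest eigenvalue is thus at least $\sigma_{j+L}^2$ for $j\le d-L$.

Finally let $\zeta=(1-1/d)\xi'+\zeta_0/d$. Concavity and (4.3) give
$$J_\infty(\zeta)\ge(1-1/d)J_\infty(\xi')+c(Hd)^{-2}I.$$
We use the second term for at most $L+C\varepsilon^2d$ eigenvalues and the first term for the rest. This yields
$$-\log\det J_\infty(\zeta)\le C\bigl(1+\varepsilon d+(L+\varepsilon^2d)\log(Hd)\bigr)\le Cd^{m/(m+1)}\log(Hd).$$
Together with (4.2) this proves the theorem. ∎

For the usual interaction models the condition on $H$ holds automatically.

**Corollary 4.1.** *Let $\mathcal X$ be a hypercube in $\mathbb R^\nu$. Let $f$ consist of $d+1\ge3$ main effects and products of at most $q$ distinct factors. If $\log u$ has total variation at most $V$, then*
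$$1-\mathrm{Eff}\le C(q,V)\,d^{-1/(1+\lceil q/2\rceil)}\log(\nu d).$$

*Proof.* It suffices to show $H\le C\nu^q$, with $C$ depending only on $q$. Let $T$ have length one, and let $\varphi$ vary by at most one on each level set.

Walk from a minimizer of $t$ to a maximizer, changing one factor at a time. On one of these $\nu$ segments $t$ covers an interval $I$ of length at least $1/\nu$. Both $t$ and $\varphi$ are affine along that segment, so there $\varphi=\ell(t)$ for an affine $\ell$. Consequently $|\varphi-\ell(t)|\le1$ at all points of $\mathcal X$ whose level is in $I$.

Now parametrize the straight segment from the minimizer to the maximizer by $[0,1]$. By Markov's inequality the derivative of $t$ along it is bounded by a constant depending on $q$. Since $t$ crosses $I$, it stays in $I$ on a subinterval of length at least $c/\nu$. The polynomial $\varphi-\ell(t)$ has degree at most $q$ and is bounded by one on this subinterval. It is therefore bounded by $C\nu^q$ on the whole segment. The segment meets every level set, so $|\varphi-\ell(t)|\le C\nu^q+1$ on $\mathcal X$. ∎

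**Remark 4.** Under a power link one may take $V=2\log(\max\eta/\min\eta)$, and under the log link $V=0$. For the model with all main effects and two-factor interactions and with bounded $V$, the loss is $O(\log\nu/\nu)$.

The exponent in Theorem 4.1 cannot be improved.

**Theorem 4.2.** *Let $q\ge1$ and $m=\lceil q/2\rceil$. There are positive constants $c$ and $C$, depending only on $q$, with the following property. For all large even $d$, some gamma model with log link and a predictor of degree at most $q$ on a simplex has $H\le C$ and*
$$1-\mathrm{Eff}\ge c\,d^{-1/(m+1)}.$$

*Proof.* Let $n=d+1$ and $h=1$.

*The case $m\ge2$.* Let $x_1,\dots,x_n$ be barycentric coordinates on a simplex of dimension $d$. Let $b(\lambda)$ be the probability of at least $m$ successes in $2m-1$ independent trials with success probability $\lambda$.

This is an increasing polynomial of degree $2m-1\le q$, with derivative proportional to $(\lambda(1-\lambda))^{m-1}$. It satisfies $b(\lambda)=1-b(1-\lambda)\le C\lambda^m$. It is strictly convex on $[0,1/2]$, so $b(1/4)<1/4$. Put
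$$z=(x_1,\dots,x_d)^{\mathsf T},\qquad t=f_1=\sum_{j=1}^nt_j\,b(x_j),\qquad t_j=\frac{j-1}{n-1}.$$
At most one category can have a majority in $2m-1$ multinomial trials. Hence $\sum_jb(x_j)\le1$ and $T=[0,1]$.

Take $w=(x_1,\dots,x_n)^{\mathsf T}$, and let $x_i$ be the largest coordinate. Then $\epsilon=1-|w|^2\ge1-x_i$, and
$$\|w-e_i\|_1\le2\epsilon,\qquad|t-t_i|\le b(1-x_i)+\sum_{j\ne i}b(x_j)\le C\epsilon^m .$$
So Lemma 3.1 applies with $s(t)=(1+(n-1)t)/n$. Here $\det(B^{\mathsf T}B)=n\ge1$.

Let $\xi$ be uniform on the vertices and the point $\frac34e_1+\frac14e_n$. The matrix of the values of $(1,t,z^{\mathsf T})$ at these points has determinant $\pm(1/4-b(1/4))$. The information block of $(1,t)$ has determinant at most one. Hence $\det J_1(\xi)\ge c(d+2)^{-d-2}$, and the lemma gives
$$\mathrm{Eff}^{\,d}\le Cd^2\exp\bigl(-cd^{m/(m+1)}\bigr).\tag{4.5}$$

It remains to bound $H$. Let $\varphi$ vary by at most one on each level set. After subtracting an affine function of $t$, we may assume that $\varphi$ is affine in $x$ and $\varphi(e_1)=0$. Put $D=\varphi(e_n)$. On the edge from $e_1$ to $e_n$ we have $\varphi=Db^{-1}(t)$, and therefore $|\varphi-Db^{-1}(t)|\le1$ on $\mathcal X$.

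Since $n$ is odd, there is a vertex of level $1/2$, and there $|\varphi-D/2|\le1$. The midpoint between this vertex and $e_1$ has level $1/4$, and there $|\varphi-D/4|\le1/2$. It follows that $|D|\,(b^{-1}(1/4)-1/4)\le3/2$. Thus $|\varphi|\le C$ and $H\le C$.

*The case $m=1$.* Take the first order model on $\{x\in\mathbb R^n:x\ge0,\ \sum_jx_j\le1\}$ with $t=\sum_jjx_j/n$, which is allowed by Remark 1(c). Put $w=x$ and $s(t)=t$. If $x_i$ is the largest coordinate, then again $\epsilon\ge1-x_i$. Both $\|w-e_i\|_1$ and $|t-i/n|$ are at most $2\epsilon$, so Lemma 3.1 applies.

The projection argument in the proof of Theorem 3.3, with $1$ and $t$ in place of $1$ and $1/\eta$, shows that the uniform design on the vertices has $\det(B^{\mathsf T}B)\det J_1\ge(n+1)^{-n}$. This gives (4.5). Every $\varphi$ is an affine function of $t$ on the edge from $0$ to $e_n$, which meets all levels. Hence $H=1$.

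In both cases (4.5) implies the stated bound for large $d$. ∎

## 5. Attaining the design efficiency

The designs above place several points on exact level sets of the true predictor. An experimenter knows neither these sets nor the intensity. For first order models we now show that a vanishing fraction of the runs supplies this knowledge. The estimator is a one-step correction of a pilot estimate, as is usual in adaptive estimation (Bickel, 1982).

**Theorem 5.1.** *Consider a first order gamma model with known shape and fixed $\mathcal X$, $\theta$ and $g$. Let $g$ be three times continuously differentiable near $T$. There is a three-stage experiment with at most $n$ runs, using neither $g$ nor $\theta$, which yields an estimator $\hat\theta$ and a matrix $\hat J$ such that, as $n\to\infty$,*
$$\sqrt n\,\hat J^{1/2}(\hat\theta-\theta)\to N(0,I)\ \text{ in distribution},\qquad\det\hat J\ge\sup_\zeta\det J_\infty(\zeta)-o_P(1).$$

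*Proof.* Let $r=\lfloor n/\log n\rfloor$ and fix an interior point $x_0$ of $\mathcal X$.

*Stage 1.* Make $\lfloor r/(2\nu)\rfloor$ runs at each of the points $x_0\pm r^{-1/6}e_j$. Central differences of the averages estimate the gradient $g'(t(x_0))(1,\theta^{\mathsf T})$ with bias and standard deviation $O(r^{-1/3})$. Their ratios give an estimate $\tilde\theta$ with
$$\Delta=\theta-\tilde\theta=O_P(r^{-1/3}).$$
Let $\tilde t=f_1+\tilde\theta^{\mathsf T}z$ denote the estimated level.

*Stage 2.* Let $k=\lceil r^{1/5}\rceil$. Join a minimizer and a maximizer of $\tilde t$ by a segment. Make $\lfloor r/(k+1)\rfloor$ runs at each of $k+1$ equidistant points on it, including the endpoints. Let $\hat g$ be the piecewise linear interpolant of the averages as a function of $\tilde t$, and let $\hat g'$ be a one-sided derivative of it.

Along the segment the mean is $g(\tilde t+\Delta^{\mathsf T}z)$, where $z$ is affine in $\tilde t$ with slope $O_P(1)$. By Bernstein's inequality all averages are within $O_P(\sqrt{k\log k/r})$ of their means. Hence, uniformly on the range of $\tilde t$,
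$$|\hat g-g|+|\hat g'-g'|=O_P\Bigl(|\Delta|+k^{-1}+k\sqrt{k\log k/r}\Bigr)=O_P\bigl(r^{-1/5}\sqrt{\log r}\bigr).\tag{5.1}$$
Put $\hat u=\hat g'^2/v(\hat g)$.

*Stage 3.* For a list of $n-2r$ points $x_i$ write $s_i=\tilde t(x_i)$. Let $\tilde z_i$ be $z_i$ minus the average of $z$ over the listed points with the same value $s_i$. Set
$$\hat J=\frac1n\sum_i\hat u(s_i)\tilde z_i\tilde z_i^{\mathsf T}.$$
Choose a list for which $\det\hat J$ is within $1/n$ of its supremum, and observe responses $Y_i$ at its points.

To bound $\det\hat J$, fix a design $\zeta$. Contracting it slightly towards $x_0$ preserves its grouping into levels and changes $J_\infty(\zeta)$ arbitrarily little. We may therefore assume that its support is interior.

The map $x\mapsto x+(\Delta^{\mathsf T}z)e_1$ keeps this support in $\mathcal X$ with probability tending to one. It leaves $z$ unchanged, and the image of $x$ has estimated level $t(x)$. Rounding the weights and using (5.1), we obtain a list with $\hat J=J_\infty(\zeta)+o_P(1)$. This proves the assertion on $\det\hat J$. The supremum is positive by Theorem 3.1 and $\hat J=O_P(1)$, so also $\hat J^{-1}=O_P(1)$.

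Define
$$\hat\theta=\tilde\theta+(n\hat J)^{-1}S,\qquad S=\sum_i\frac{\hat g'(s_i)}{v(\hat g(s_i))}\,\tilde z_i\,Y_i .$$
Given the first two stages, $Y_i$ has mean $g(s_i)+g'(s_i)z_i^{\mathsf T}\Delta+O(|\Delta|^2)$. The $\tilde z_i$ sum to zero within each estimated level. Thus the terms $g(s_i)$ cancel exactly, and $z_i$ may be replaced by $\tilde z_i$. By (5.1) the conditional mean of $S$ is
$$n\hat J\Delta+n\,O_P\bigl(r^{-8/15}\sqrt{\log r}\bigr)=n\hat J\Delta+o_P(\sqrt n).$$
Its conditional covariance matrix is $n(\hat J+o_P(1))$. With probability tending to one, the summands are conditionally independent with uniformly bounded third moments. Lyapunov's central limit theorem completes the proof. ∎

## 6. Conclusion

We have compared the best design for an unknown link with the best design for the known link on compact convex regions. In first order gamma models with the standard links, the worst loss of D-efficiency is of order $\nu^{-1/2}$, and the upper bound is uniform over the whole parameter space. A saturated design on distinct levels carries no information once the link is free. Repeating its points on neighbouring levels, as in Theorem 3.1, recovers almost all of the D-criterion when there are many factors. The guarantee covers every smooth parametric family of links at once, in particular the Box-Cox family with unknown exponent.

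The bounds concern models with many parameters and are weak for a few factors. Three questions remain open. The exact worst-case constant for the power links is not known. We do not know whether the logarithm in Theorem 4.1 is needed, or whether its exponent is sharp for $q\ge3$ within the interaction models of Corollary 4.1. Finally, Section 4 compares information matrices only, and an analogue of Theorem 5.1 for polynomial predictors has yet to be proved.

## References

Atkinson, A.C., Woods, D.C., 2015. Designs for generalized linear models. In: Handbook of Design and Analysis of Experiments. Chapman & Hall/CRC. arXiv:1510.05253.

Bickel, P.J., 1982. On adaptive estimation. Ann. Statist. 10, 647–671.

Brown, R.L., Durbin, J., Evans, J.M., 1975. Techniques for testing the constancy of regression relationships over time. J. R. Stat. Soc. B 37, 149–192.

Burridge, J., Sebastiani, P., 1994. D-optimal designs for generalised linear models with variance proportional to the square of the mean. Biometrika 81, 295–304.

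Carroll, R.J., Fan, J., Gijbels, I., Wand, M.P., 1997. Generalized partially linear single-index models. J. Amer. Statist. Assoc. 92, 477–489.

Ford, I., Torsney, B., Wu, C.F.J., 1992. The use of a canonical form in the construction of locally optimal designs for non-linear problems. J. R. Stat. Soc. B 54, 569–583.

Gaffke, N., Idais, O., Schwabe, R., 2019. Locally optimal designs for gamma models. J. Statist. Plann. Inference 203, 199–214.

Hall, P., Li, K.-C., 1993. On almost linearity of low dimensional projections from high dimensional data. Ann. Statist. 21, 867–889.

Horn, R.A., Johnson, C.R., 2013. Matrix Analysis, 2nd ed. Cambridge University Press.

Idais, O., Schwabe, R., 2019. Analytic solutions for locally optimal designs for gamma models having linear predictor without intercept. arXiv:1904.09232.

Kiefer, J., Wolfowitz, J., 1960. The equivalence of two extremum problems. Canad. J. Math. 12, 363–366.

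Li, K.-C., Duan, N., 1989. Regression analysis under link violation. Ann. Statist. 17, 1009–1052.

Li, Y., Deng, X., 2021. On efficient design of pilot experiment for generalized linear models. arXiv:2103.11493.

McCullagh, P., Nelder, J.A., 1989. Generalized Linear Models, 2nd ed. Chapman & Hall.

Newey, W.K., Stoker, T.M., 1993. Efficiency of weighted average derivative estimators and index models. Econometrica 61, 1199–1223.

Woods, D.C., Lewis, S.M., Eccleston, J.A., Russell, K.G., 2006. Designs for generalized linear models with several variables and model uncertainty. Technometrics 48, 284–292.
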